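\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{On the zeros of the densities that\\ Generative Adversarial Networks can produce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Generative Adversarial Network draws its samples by applying a Lipschitz map to a Gaussian vector. The familiar limitations of this scheme concern heavy tails and separated modes, and they come from Gaussian isoperimetry. We ask how closely spaced the zeros of a generated density can be. The answer is an analogue of Bloch's theorem in complex analysis. Suppose that an $L$-Lipschitz image of a standard Gaussian vector has a density at most $M$ on $\R^d$, and let $\ell=\sqrt{2\pi}L$. Then this density is at least $\ell^{-d}/2$ on a whole ball of radius $1/(11\sqrt{\log(d+1)}\,M\ell^{d-1})$. The latent dimension is arbitrary, and the radius is optimal up to a factor of order $\sqrt{\log(d+1)}$. For $d\geq2$, we deduce that a regular array of $N$ point zeros in the cube requires a Lipschitz constant of order $N^{1/(d(d-1))}$, although the isoperimetric constant stays bounded. We construct a generator attaining this order.
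\end{abstract}

\section{Introduction}

Oriol and Miot \cite{OM} showed that a Lipschitz generator cannot produce a positive tail index. They proved it for the Gaussian prior and, more generally, for the priors $G_k^d$ with density proportional to $|x|^ke^{-|x|^2/2}$ on $\R^d$. The visible difference between $G_k^d$ and the Gaussian is a zero of the density at the origin. Could the generator have created this zero by itself? If it can create one, how many can it afford, and how close to each other?

The available lower bounds do not answer these questions. Tail bounds (see \cite{OM} and \cite{TD}) and bounds for separated modes (see \cite{Tanielian} and \cite{Salmona}) rest on the Gaussian isoperimetric inequality of \cite{Borell} and \cite{ST}. The recent bounds of \cite{TLEB} on the Jacobian are also driven by large moments and separated modes. In dimension at least two, isolated zeros separate nothing. The topological obstruction of \cite{Cornish} needs an invertible generator. Eigenvalue comparison \cite{Milman} depends on the latent dimension, and the obstructions of \cite{Aryan} and \cite{DM} concern curved target spaces. Lower bounds on densities from Malliavin calculus (see \cite{KH}) assume an ellipticity which a network need not have.

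Our main result, Theorem~\ref{thm:main}, says that a bounded generated density is bounded from below on a ball of explicit radius. It assumes nothing on the generator besides its Lipschitz constant. It recalls the theorem of Bloch \cite{Bloch} that the image of a normalised holomorphic function contains a disc of fixed radius. We then show that the zero of $G_k^d$ can be generated exactly when $d\geq2$, and we find the sharp cost of a regular array of such zeros.

The two external tools are Gromov's waist theorem and McMullen's bound on the Wills functional. The waist theorem gives one point where the density is large, with no information on where it lies. The new step is to add latent coordinates so as to force this point into a prescribed finite set. Counting a cost face by face on a fine complex, and folding a thin slab to get an extremal example, are ideas from the theory of widths (see \cite{Gromov2010} and \cite{Guth}).

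\medskip
\noindent\underline{Notations}:
\begin{itemize}
\item[-] $||f||_l$ is the Lipschitz semi-norm of $f$ for the Euclidean norm $|\cdot|$, and $\ell=\sqrt{2\pi}\,L$,
\item[-] $\gamma_n$ is the standard Gaussian measure on $\R^n$, and $X$, $W$ are independent with laws $\gamma_n$, $\gamma_d$,
\item[-] $\Psi$ is the distribution function of $\gamma_1$ and $I=\Psi'\circ\Psi^{-1}$; the function $I$ is concave, symmetric about $\frac12$, and comparable to $a\sqrt{\log(1/a)}$ for $0<a\leq\frac12$,
\item[-] $B(x,r)$ is an open ball and $A_t=\{x:\dist(x,A)<t\}$,
\item[-] $\mu^+(A)=\liminf_{t\downarrow0}\mu(A_t\setminus A)/t$ is the boundary measure of $A$,
\item[-] $\kappa=\sqrt{2\log(d+1)}$.
\end{itemize}

\section{Limitations through the waist inequality}

This section shows that a bounded generated density cannot be small on a fine net. We allow limits of generators, so that the result also applies to approximation with arbitrary accuracy.

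\begin{definition}
For $L>0$, let $\G_d(L)$ be the closure, for weak convergence, of the set of laws of $f(X)$, where $n\geq1$ is arbitrary and $f:\R^n\to\R^d$ satisfies $||f||_l\leq L$. The cost of a probability measure $\mu$ on $\R^d$ is $\cL(\mu)=\inf\{L:\mu\in\G_d(L)\}\in[0,\infty]$.
\end{definition}

\begin{thm}\label{thm:main}
Let $\mu\in\G_d(L)$ have a density $\rho\leq M$. For every $r>0$ there is a ball of radius $r$ on which, almost everywhere,
\begin{equation}\label{eq:main}
\rho\;\geq\;\ell^{-d}-M\bigl(e^{\kappa r/L}-1\bigr).
\end{equation}
\end{thm}

In particular, a bounded density carried by a nowhere dense set has infinite cost. The next statement shows how precise \eqref{eq:main} is.

\begin{cor}\label{cor:radius}
Under the same assumptions $M\ell^d\geq1$, and $\rho\geq\ell^{-d}/2$ almost everywhere on a ball of radius
\[
\frac{1}{11\sqrt{\log(d+1)}\;M\ell^{d-1}}\,.
\]
Conversely, whenever $M\ell^d\geq1$, some law in $\G_d(L)$ has density at most $M$ and a support containing no ball of radius larger than $1/(2M\ell^{d-1})$.
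\end{cor}

\begin{proof}
Letting $r\to0$ in \eqref{eq:main} gives $M\ell^d\geq1$. For the stated radius, $x=\kappa r/L$ satisfies $x\leq1/(3M\ell^d)\leq\frac13$, so $M(e^x-1)\leq\frac32Mx\leq\ell^{-d}/2$.

For the converse let $s=1/(M\ell^{d-1})\leq\ell$. The map $x\mapsto(\ell\Psi(x_1),\dots,\ell\Psi(x_{d-1}),s\Psi(x_d))$ is $L$-Lipschitz. It produces the constant density $M$ on a box of thickness $s$.
\end{proof}

The same example with $M=\ell^{-d}$ shows that the term $\ell^{-d}$ in \eqref{eq:main} cannot be increased. Theorem~\ref{thm:main} will follow from two known results and one lemma.

\begin{thm}[Gaussian waist theorem \cite{Gromov2003}, see also {\cite[Theorem 1.1]{Klartag}}]\label{thm:waist}
Let $g:\R^m\to\R^d$ be continuous, with $m\geq d$. There is $y\in\R^d$ such that $Z=g^{-1}(y)$ satisfies $\gamma_m(Z_t)\geq\gamma_d(B(0,t))$ for all $t>0$.
\end{thm}

\begin{thm}[McMullen's inequality \cite{McMullen}, see \cite{Vitale} or \cite{Mourtada} for the Gaussian form]\label{thm:wills}
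For every non-empty compact convex set $\Delta\subset\R^d$,
\[
(2\pi)^{-d/2}\int_{\R^d}e^{-\dist(z,\Delta)^2/2}\,dz\;\leq\;\exp\Bigl(\E\max_{x\in\Delta}\langle W,x\rangle\Bigr).
\]
\end{thm}

Let $V\subset\R^d$ be a finite set whose convex hull has non-empty interior. For $K\geq1$ and $u\in\R^d$, define
\[
p_v(u)=\frac{e^{-|u-Kv|^2/2}}{\sum_{v'\in V}e^{-|u-Kv'|^2/2}},\qquad
T_K(u)=\sum_{v\in V}p_v(u)\,v,\qquad
J_K=\det(\Id+DT_K).
\]
The map $T_K$ is a smooth way of rounding $u/K$ to the nearest point of $V$. Its derivative is $K$ times the covariance matrix of the weights $p_v(u)$. This matrix is symmetric and positive definite, so $J_K\geq1$. For fixed $K$, the first and second derivatives of $T_K$ are bounded.

\begin{lem}\label{lem:round}
Let $||f||_l\leq1$. Suppose that $f(X)$ has a continuous density $\rho$ whose support lies in the interior of $\conv V$.
\begin{itemize}
\item[(i)] For every $K$ there is $y_K\in\R^d$ such that
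\begin{equation}\label{eq:key}
\E\bigl[\rho(T_K(y_K+W))\,J_K(y_K+W)\bigr]\geq(2\pi)^{-d/2}.
\end{equation}
\item[(ii)] As $K\to\infty$, $\dist(T_K(y+W),V)\to0$ in probability, uniformly in $y\in\R^d$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Write $T=T_K$. Since $DT$ is positive definite, $T$ is a diffeomorphism onto an open set. This set contains every interior point $x$ of $\conv V$. Indeed, the function
\[
u\mapsto\log\sum_{v\in V}e^{K\langle u,v-x\rangle-K^2|v|^2/2}
\]
tends to infinity with $|u|$, and its gradient $K(T(u)-x)$ vanishes at a minimum. As $\gamma_n$ has full support, $f$ takes its values in the support of $\rho$. Hence
\[
g(x,w)=T^{-1}(f(x))-w
\]
is a continuous map from $\R^{n+d}$ to $\R^d$. Let $y$ be given by Theorem~\ref{thm:waist}. Its fibre is $Z=\{(x,w):f(x)=T(y+w)\}$.

Let $(x,w)\in Z_t$, and pick $(x',w')\in Z$ at distance less than $t$. Put $H=DT(y+w)$, $a=f(x)-f(x')$ and $b=w'-w$. Then $|a|^2+|b|^2\leq t^2$ and
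\[
f(x)-T(y+w)=a+T(y+w')-T(y+w)=a+Hb+O(t^2),
\]
with a remainder uniform in $(x,w)$. The set $\mathcal E_w=\{a+Hb:|a|^2+|b|^2\leq1\}$ is the image of the closed unit ball by $(\Id+H^2)^{1/2}$, and it contains that ball. So $f(x)\in T(y+w)+(t+Ct^2)\mathcal E_w$ for a constant $C$. Writing $\mu$ for the law of $f(X)$, Fubini's theorem gives
\[
\gamma_d(B(0,t))\leq\E\,\mu\bigl(T(y+W)+(t+Ct^2)\mathcal E_W\bigr).
\]
Divide by the volume of $B(0,t)$ and let $t\to0$. The density $\rho$ is uniformly continuous and the ellipsoids are uniformly bounded. Since $\det(\Id+H^2)^{1/2}\leq\det(\Id+H)$, we obtain \eqref{eq:key}.

(ii) For $v\neq v'$, the variable $\log(p_v/p_{v'})(y+W)$ is Gaussian with standard deviation $K|v-v'|$. Whatever its mean, it lies in $[-\sqrt K,\sqrt K]$ with probability $O(K^{-1/2})$. Outside these finitely many events, all the weights but one are at most $e^{-\sqrt K}$.
\end{proof}

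\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda$ be the right side of \eqref{eq:main}. We may assume that $\lambda>0$.

\medskip
\noindent\textbf{Case 1: $\mu$ is the law of $f(X)$ with $||f||_l\leq L$, and $\rho$ is continuous with compact support $\Sigma$.}
By scaling we take $L=1$. Suppose, for a contradiction, that the open set $\{\rho<\lambda\}$ meets every ball of radius $r$. It then contains a finite set $V$ such that:
\begin{itemize}
\item[(a)] $\dist(q,V)<r$ whenever $\dist(q,\Sigma)\leq r+1$,
\item[(b)] $\Sigma$ lies in the interior of $\conv V$,
\item[(c)] no $d+2$ points of $V$ lie on a common sphere.
\end{itemize}
Compactness gives (a), and adding distant points gives (b). These two conditions and the inclusion $V\subset\{\rho<\lambda\}$ survive a small generic perturbation, which gives (c).

Since $J_K\geq1$, we have $\rho J_K\leq\rho+M(J_K-1)$. Lemma~\ref{lem:round} therefore yields, as $K\to\infty$,
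\begin{equation}\label{eq:split}
(2\pi)^{-d/2}\leq\max_V\rho+o(1)+M\bigl(\E J_K(y_K+W)-1\bigr).
\end{equation}
As $\max_V\rho<\lambda$, we get a contradiction once we show that, along a subsequence,
\begin{equation}\label{eq:goal}
\limsup\E J_K(y_K+W)\leq e^{\kappa r}.
\end{equation}

The map $w\mapsto z=w+T_K(y_K+w)$ is the gradient of a smooth strongly convex function. It is thus a diffeomorphism of $\R^d$, with Jacobian $J_K(y_K+w)$. Let $w_K(z)$ be its inverse, and put
\[
\pi_K(z)=z-w_K(z)=T_K(y_K+w_K(z))\in\conv V.
\]
Changing variables in $\E J_K(y_K+W)$ and in \eqref{eq:key}, we find
\begin{equation}\label{eq:change}
\E J_K(y_K+W)=(2\pi)^{-d/2}\int e^{-|z-\pi_K(z)|^2/2}dz,
\qquad
\int\rho(\pi_K(z))\,e^{-|z-\pi_K(z)|^2/2}dz\geq1.
\end{equation}
The exponential is dominated by $e^{-\dist(z,\conv V)^2/2}$, which is integrable and does not depend on $K$. By the second relation, there is a bounded sequence $z_K$ such that $x_K=\pi_K(z_K)\in\Sigma$.

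Put $c_K=(y_K+w_K(z_K))/K$ and $s_K=\dist(c_K,V)$. We claim that $s_K<r$ for large $K$. The point $x_K$ is the mean of $V$ with weights proportional to $e^{-K^2|c_K-v|^2/2}$. A point $v$ with $|v-c_K|\geq s_K+\frac12$ has weight at most $e^{-K^2/8}$, and every $v$ satisfies $|v-c_K|\leq s_K+\operatorname{diam}V$. Hence $|x_K-c_K|\leq s_K+1$ for large $K$. If $s_K\geq r$, the segment from $c_K$ to $x_K$ contains a point $q$ with $|q-c_K|\leq s_K-r$ and $|q-x_K|\leq r+1$. Then $\dist(q,V)\geq r$, which contradicts (a). This proves the claim.

Along a subsequence, $c_K$ thus converges to a point $c$ with $\dist(c,V)\leq r$. Let $V_0$ be the set of points of $V$ nearest to $c$, and let $\Delta=\conv V_0$, a face of the Delaunay triangulation of $V$. By (c), $V_0$ has at most $d+1$ points.

For fixed $z$ the sequence $w_K(z)-w_K(z_K)$ is bounded, so $(y_K+w_K(z))/K\to c$. The weights of $V\setminus V_0$ in $\pi_K(z)$ then tend to zero, and $\dist(\pi_K(z),\Delta)\to0$. By \eqref{eq:change}, the reverse Fatou lemma and Theorem~\ref{thm:wills},
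\[
\limsup\E J_K(y_K+W)\leq(2\pi)^{-d/2}\int e^{-\dist(z,\Delta)^2/2}dz
\leq\exp\Bigl(\E\max_{v\in V_0}\langle W,v-c\rangle\Bigr).
\]
The maximum is taken over at most $d+1$ centred Gaussian variables of variance at most $r^2$. Its expectation is at most $\kappa r$, which proves \eqref{eq:goal}.

\medskip
\noindent\textbf{Case 2: the general case.}
Let $f_j(X)$ converge in law to $\mu$, where $||f_j||_l\leq L$ and the latent dimension may depend on $j$. Composing $f_j$ with the projection onto the closed ball of radius $j$ does not change the limit, so we assume each $f_j$ bounded.

For $\delta>0$ let $\xi=\delta(U+U')$, where $U$ and $U'$ are uniform on $[0,1]^d$ and $U,U',X$ are independent. Applying $\Psi$ to each coordinate shows that $\xi$ is a $\delta$-Lipschitz image of $\gamma_{2d}$. Its density $h$ is Lipschitz and compactly supported. So $f_j(X)+\xi$ falls under Case 1, with constant $L+\delta$.

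Its density $x\mapsto\E h(x-f_j(X))$ converges uniformly to $\rho*h\leq M$ as $j\to\infty$, because the translates of $h$ are uniformly bounded and uniformly Lipschitz. Choose $j\geq1/\delta$ for which the uniform error is at most $\delta$, and call $\nu_\delta$ the resulting law. Then $\nu_\delta\to\mu$ weakly as $\delta\to0$ along a sequence.

By Case 1, the density of $\nu_\delta$ is at least $\lambda-o(1)$ on a ball $B(b_\delta,r)$. By tightness the centres are bounded, and a subsequence converges to some $b$. Testing against non-negative continuous functions with compact support in $B(b,r)$ shows that $\rho\geq\lambda$ almost everywhere on this ball.
\end{proof}

Lemma~\ref{lem:round} also controls zero sets of higher dimension.

\begin{thm}\label{thm:grid}
Let $\mu\in\G_d(L)$ have a uniformly continuous density $\rho$. Let $M_i$ be the supremum of $\rho$ on the $i$-dimensional faces of the cubical grid with vertices $s\Z^d$. Then
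\[
\sum_{i=0}^d\binom di M_i\,s^i\,\ell^{d-i}\geq1.
\]
\end{thm}

\begin{proof}
The densities of the laws $\nu_\delta$ above now converge uniformly to $\rho$. We may therefore assume that we are in Case 1, with $L=1$. Apply Lemma~\ref{lem:round} to $V=\{-ms,\dots,ms\}^d\subset s\Z^d$ with $m$ large. The weights factorise, so $T_K(u)=(\theta_K(u_1),\dots,\theta_K(u_d))$ and $J_K(u)=\prod_i(1+\theta_K'(u_i))$, where $\theta_K$ increases from $-ms$ to $ms$.

For each grid point $v\in[-ms,ms]$ we have $\theta_K(K(v\pm s/4))\to v$. Hence $\theta_K$ increases by at most $s+o(1)$ on any interval of length $2\sqrt K$. Splitting according to whether $|W_1|\leq\sqrt K$, we get
\[
\sup_{y\in\R}\E\,\theta_K'(y+W_1)\leq s/\sqrt{2\pi}+o(1).
\]
Expand $J_K$ in \eqref{eq:key}, and consider a term with $i$ factors $\theta_K'$. The other $d-i$ coordinates of $T_K(y_K+W)$ are independent of these factors, and they approach $s\Z$ in probability. The term is thus at most $M_i(s/\sqrt{2\pi})^i+o(1)$. Summing and multiplying by $(2\pi)^{d/2}$ gives the result.
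\end{proof}

For example, let $s\leq\ell$, and let $\rho\leq M$ vanish on the faces of dimension $j<d$. Then
\[
Ms^{j+1}\ell^{d-j-1}\geq2^{-d}.
\]
The exponents are optimal: for the product of $j+1$ symmetric triangular densities on $[0,s]$ and $d-j-1$ on $[0,\ell]$, the left side equals $2^d$. The classical obstruction from disconnected supports is the case $j=d-1$.

\section{Limitations through the number of zeros}

We now return to zeros like that of $G_k^d$ and determine what they cost. Throughout this section $k\geq1$ is an integer, and $c,C$ are positive constants depending only on $k$ and $d$. The Gaussian isoperimetric inequality implies (see \cite[Theorem 1]{Salmona}) that the law $\mu$ of $f(X)$, with $||f||_l\leq L$, satisfies
\begin{equation}\label{eq:iso}
\mu(A_t)\geq\Psi\bigl(\Psi^{-1}(\mu(A))+t/L\bigr)
\qquad\text{and}\qquad
I(\mu(A))\leq L\,\mu^+(A)
\end{equation}
for all Borel sets $A$ and all $t>0$. We begin with a single zero.

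\begin{prop}\label{prop:one}
The law of $G_k^1$ has infinite cost. If $d\geq2$, then $G_k^d$ has the law of $f(X)$ for some Lipschitz map $f$.
\end{prop}

So for $d\geq2$, any law generated from the prior $G_k^d$ can also be generated from a Gaussian prior. The results of Section 2 apply to these priors after multiplying $L$ by a constant.

\begin{proof}
\textbf{Case $d=1$.}
By \eqref{eq:iso}, the distribution function of $f(X)$ satisfies $F(t)\geq\Psi(\Psi^{-1}(F(0))+t/L)$ for $t>0$. This passes to weak limits without atoms. It fails for $G_k^1$, whose distribution function is $\frac12+O(t^{k+1})$.

\textbf{Case $d\geq2$.}
Let $m=\max(k,d-2)$ and $n=d+m$. Write a point of $\R^n=\R^{d-1}\times\R^{m+1}$ as $x=(s\sin\alpha\;\omega,\ s\cos\alpha\;\omega')$, with unit vectors $\omega,\omega'$ and $\alpha\in[0,\pi/2]$. Under $\gamma_n$ the variables $s,\alpha,\omega$ are independent. The first has law $\chi_n$, the second has density proportional to $\sin^{d-2}\alpha\,\cos^m\alpha$, and the third is uniform.

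Let $\tau$ be the increasing map sending $\chi_n$ to $\chi_{d+k}$. Let $\beta$ be the increasing map sending the law of $\alpha$ to the density proportional to $\sin^{d-2}$ on $[0,\pi]$. Then
\[
f(x)=\tau(s)\bigl(\sin\beta(\alpha)\;\omega,\ \cos\beta(\alpha)\bigr)
\]
sends $\gamma_n$ to the law of $G_k^d$.

The derivative of an increasing transport map is the ratio of the two densities. Suppose that the source and the target vanish to orders $a\geq b$ at corresponding finite endpoints. At distance $\varepsilon$ from the endpoint, this ratio is of order $\varepsilon^{(a-b)/(b+1)}$, hence bounded. This covers $\beta$ at both ends, as $m\geq d-2$, and $\tau$ at $0$, as $m\geq k$. At infinity $\tau(s)\sim s$ and both hazard rates are equivalent to their argument, so $\tau'\to1$.

Thus $\tau$ and $\beta$ are Lipschitz, and both vanish at $0$. In the orthogonal directions $s,\alpha,\omega$, the map $f$ stretches lengths by the bounded factors $\tau'$, $\tau\beta'/s$ and $\tau\sin\beta/(s\sin\alpha)$. It is continuous on $\R^n$ and $\mathcal C^1$ outside two proper subspaces, so it is Lipschitz.
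\end{proof}

We now place many such zeros. Let $d\geq2$, and divide $[0,1]^d$ into $N=p^d$ equal cubes, called cells. Let $S_p$ be the set of their centres. Let $\mu_p$ be the probability measure on $[0,1]^d$ with density proportional to $\dist(x,S_p)^k$. Its support is convex, its density is at most $C$, and its only zeros in the cube are the $N$ points of $S_p$.

\begin{thm}\label{thm:zeros}
For every $p\geq1$,
\[
c\,N^{\frac1{d(d-1)}}\leq\cL(\mu_p)\leq C\,N^{\frac1{d(d-1)}}.
\]
The upper bound is attained by an exact generator of latent dimension $d$. Nevertheless,
\begin{equation}\label{eq:uniform}
I(\mu_p(A))\leq C\,\mu_p^+(A)\quad\text{for every Borel set }A.
\end{equation}
\end{thm}

Additional latent dimensions therefore gain at most a constant factor. By \eqref{eq:uniform}, the lower bound on the cost given by isoperimetry stays bounded as $N$ grows. The construction needs the following lemma.

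\begin{lem}\label{lem:quantile}
Let $D:\R^{d-1}\times[0,1]\to\R$ satisfy $||D||_l\leq C$, $D(u,t)\geq c\min(t,1-t)$ and $\int_0^1D(u,t)^kdt=1$ for all $u$. There is a map $Q:\R^{d-1}\times\R\to(0,1)$, with $||Q||_l$ bounded in terms of $c,C,k$, such that $Q(u,X_d)$ has density $D(u,\cdot)^k$ for every $u$.
\end{lem}

\begin{proof}
Let $F(u,t)=\int_0^tD(u,s)^kds$ and $Q(u,w)=F(u,\cdot)^{-1}(\Psi(w))$. The map $(u,t)\mapsto(u,\Psi^{-1}(F(u,t)))$ is a locally bi-Lipschitz bijection from $\R^{d-1}\times(0,1)$ to $\R^d$. So $Q$ is locally Lipschitz and, almost everywhere, with $t=Q(u,w)$,
\[
\nabla_uQ=-\frac{\nabla_uF(u,t)}{D(u,t)^k},\qquad\partial_wQ=\frac{I(F(u,t))}{D(u,t)^k}.
\]
Replacing $t$ by $1-t$ and $F$ by $1-F$ if needed, assume $t\leq\frac12$. Then $t\leq CD(u,t)$, and so $D(u,s)\leq CD(u,t)$ for all $s\leq t$. Hence $|\nabla_uF|\leq CtD^{k-1}\leq CD^k$ and $F\leq CD^{k+1}$ at $(u,t)$. Since $I(a)\leq Ca^{k/(k+1)}$, both derivatives of $Q$ are bounded.
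\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
Note that $N^{1/(d(d-1))}=p^{1/(d-1)}$.

\medskip
\noindent\textbf{Lower bound.}
Suppose that $\mu_p\in\G_d(L)$, and take $r=\sqrt d/p$. Every ball of radius $r$ contains a point of $\frac1p(\Z+\frac12)^d$. At such a point the density, extended by zero outside the cube, is continuous and vanishes. Theorem~\ref{thm:main} then gives $\ell^{-d}\leq C(e^{\kappa r/L}-1)$. Corollary~\ref{cor:radius} gives $L\geq c$, so $\kappa r/L\leq C$. Therefore $L^{-d}\leq C/(pL)$, that is $L^{d-1}\geq cp$.

\medskip
\noindent\textbf{Upper bound.}
We rescale the cells to size one. We then wind a slab of thickness one around a torus, in such a way that all the zeros lie on the boundary of the slab.

Let $P=2p$ and $q=\lfloor P^{1/(d-1)}\rfloor+1$, so that $P<q^{d-1}\leq2^{d-1}P$. For $1\leq i\leq d-1$, let $\sigma_i:\R\to\R$ be the continuous function equal to $\lfloor jq^{i-1}/P\rfloor$ on $[j-\frac14,j+\frac14]$ for each $j\in\Z$, and affine between these intervals. For $u\in\R^{d-1}$ and $a\in\Z^{d-1}$ put
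\[
\sigma(u)=\sum_i\sigma_i(u_i),\qquad\eta(a)=\sum_ia_iq^{i-1},\qquad\Lambda=\{Pa:\eta(a)\in P\Z\}.
\]
Then $||\sigma||_l\leq C$ and $\sigma(u+Pa)=\sigma(u)+\eta(a)$. The shear $\Xi(u,t)=(u,\sigma(u)+t)$ thus induces a map
\[
\Xi:(\R^{d-1}/\Lambda)\times[0,1)\longrightarrow\R^d/P\Z^d.
\]
A point of $\R^{d-1}/P\Z^{d-1}$ has exactly $P$ lifts to $\R^{d-1}/\Lambda$, indexed by the residue of $\eta(a)$ modulo $P$. The corresponding intervals $[\sigma,\sigma+1)$ partition $\R/P\Z$. So $\Xi$ is a volume-preserving bijection.

We first generate the coordinate $u$. Let $b_i=qe_i-e_{i+1}$ for $i\leq d-2$, where $(e_i)$ is the standard basis, and let $b_{d-1}$ be the vector of digits of $P$ in base $q$. We have $\eta(b_i)=0$ for $i\leq d-2$ and $\eta(b_{d-1})=P$. So the vectors $Pb_i$ are linearly independent and belong to $\Lambda$. It follows that
\[
U=P\sum_{i=1}^{d-1}\Psi(X_i)\,b_i
\]
is uniform modulo $\Lambda$. It is a $CPq$-Lipschitz function of $X$.

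The function $H(u)=\int_0^1\dist((u,t),\Z^d)^kdt$ is $\Z^{d-1}$-periodic, Lipschitz and bounded below by $c$. Let $H_i(u_1,\dots,u_i)$ be its average over the remaining variables. Consider the Knothe map \cite{Knothe}
\[
R_i(u)=\frac1{H_{i-1}(u_1,\dots,u_{i-1})}\int_0^{u_i}H_i(u_1,\dots,u_{i-1},s)\,ds,\qquad1\leq i\leq d-1.
\]
It commutes with integer translations. It is Lipschitz and triangular, with diagonal derivatives at least $c$. It is therefore a bi-Lipschitz bijection, and its Jacobian is $H/H_0$. Hence $U'=R^{-1}(U)$ has, modulo $\Lambda$, a density proportional to $H$.

We next generate the coordinate $t$. Put $D(u,t)=\dist(\Xi(u,t),\Z^d)/H(u)^{1/k}$. If all the coordinates of $u$ are within $\frac14$ of an integer, then $\sigma(u)\in\Z$ and the numerator is at least $\min(t,1-t)$. Otherwise the numerator is at least $\frac14$. So Lemma~\ref{lem:quantile} applies, and we set
\[
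Z=\Xi\bigl(U',Q(U',X_d)\bigr).
\]
Since $\Xi$ preserves volume, $Z$ has, modulo $P\Z^d$, a density proportional to $\dist(\cdot,\Z^d)^k$.

Finally we fold the torus onto the cube by $Y_i=\dist(Z_i+\frac12,P\Z)/p$. This folding sends the uniform law to the uniform law, and $\dist(Z,\Z^d)=p\dist(Y,S_p)$. So $Y$ has law $\mu_p$. As a function of $X\in\R^d$, its Lipschitz constant is at most $CPq/p\leq Cp^{1/(d-1)}$.

\medskip
\noindent\textbf{Isoperimetry.}
For $p=1$, \eqref{eq:uniform} follows from the upper bound and \eqref{eq:iso}. Let $p\geq2$, and call a block any cube made of $2^d$ cells. For a cell or a block $\Gamma$, the conditional law $\nu_\Gamma=\mu_p(\,\cdot\,|\,\Gamma)$ is a copy of $\mu_1$ scaled by $1/p$, or of $\mu_2$ scaled by $2/p$. It is thus a $C/p$-Lipschitz image of $\gamma_d$, and \eqref{eq:iso} gives $p\,I(\nu_\Gamma(A))\leq C\nu_\Gamma^+(A)$. Whether we sum over cells or over blocks, we have $N^{-1}\sum_\Gamma\nu_\Gamma\leq\mu_p$. In both cases,
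\begin{equation}\label{eq:local}
\frac pN\sum_\Gamma I(\nu_\Gamma(A))\leq C\mu_p^+(A).
\end{equation}

Let $A^*$ be the union of the cells with $\nu_\Gamma(A)\geq\frac12$. Let $m$ be the number of facets shared by a cell of $A^*$ and a cell outside $A^*$. Each such pair of cells lies in a block for which $2^{-d-1}\leq\nu_\Gamma(A)\leq1-2^{-d-1}$, and a block contains at most $C$ pairs. So \eqref{eq:local} gives $mp^{1-d}\leq C\mu_p^+(A)$. Under the uniform law on the cube, $A^*$ has measure $\mu_p(A^*)$ and boundary measure $mp^{1-d}$. This law is a $1$-Lipschitz image of $\gamma_d$, so by \eqref{eq:iso}
\[
I(\mu_p(A^*))\leq mp^{1-d}\leq C\mu_p^+(A).
\]

For each cell let $\varepsilon_\Gamma=\min(\nu_\Gamma(A),1-\nu_\Gamma(A))$. The symmetric difference of $A$ and $A^*$ has measure $\varepsilon=N^{-1}\sum_\Gamma\varepsilon_\Gamma\leq\frac12$. By subadditivity of $I$ and \eqref{eq:local},
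\[
I(\varepsilon)\leq\sum_\Gamma I(\varepsilon_\Gamma/N)\leq\frac{C\sqrt{1+\log N}}N\sum_\Gamma I(\varepsilon_\Gamma)\leq\frac{C\sqrt{1+\log N}}p\,\mu_p^+(A)\leq C\mu_p^+(A).
\]
Concavity and symmetry of $I$ give $I(\mu_p(A))\leq I(\mu_p(A^*))+I(\varepsilon)$, and \eqref{eq:uniform} follows.
\end{proof}

\section{Conclusion and future work}

A Lipschitz generator with a Gaussian prior can create the zero of $G_k^d$ as soon as $d\geq2$. It cannot create zeros everywhere: a bounded output density stays bounded below on a ball whose radius does not depend on the latent dimension. For a regular array of zeros the cost is polynomial, with a sharp exponent, and isoperimetry does not detect it.

We do not know whether the factor $\sqrt{\log(d+1)}$ in Corollary~\ref{cor:radius} is needed, nor what the right radius is when the density is only in some $L^q$ space. Our lower bounds concern exact or arbitrarily accurate generation. The best total variation error under a smaller Lipschitz budget remains to be determined.

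\end{document}
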